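\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Last-Iterate Convergence of CFR$^+$\\ in Regularized Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng et al.\ proved that the last iterate of CFR$^+$ converges to the Nash equilibrium of a perturbed regularized extensive-form game, for every step size and every nonnegative initial regret vector. Their proof runs a mirror descent analysis for small step sizes, controls a correction term through optimality at each information set, and then rescales to reach all step sizes. We give a short, self-contained proof that needs none of these steps. It rests on one observation: the classical inequality that bounds the distance of the regret vector from the origin remains true when the origin is replaced by any point. As a result, the sum of the squared distances from the iterates to the equilibrium is at most a constant plus a multiple of its own square root, so it is bounded. With one more lemma, the same argument shows that the perturbation is unnecessary.
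\end{abstract}

\section{Introduction}

Extensive-form games (EFGs) describe sequential play under imperfect information. In the two-player zero-sum case, a Nash equilibrium (NE) is usually computed by Counterfactual Regret Minimization (CFR) \citep{zinkevich}. A standard variant is CFR$^+$ \citep{tammelin14}, which runs Regret Matching$^+$ (RM$^+$) at every information set (infoset).

The classical guarantee for CFR$^+$ concerns the average of its iterates. One way to make the iterates themselves converge is to solve a sequence of regularized, and possibly perturbed, games \citep{perolat,liu}. \citet[Theorem 4.1]{meng} proved that the last iterate of CFR$^+$ converges in each perturbed regularized game, whatever the step size and the initial regrets.

Their proof has two stages. The first views RM$^+$ as Online Mirror Descent (OMD) on a cone. It adds a correction term to a weighted sum of Bregman divergences, determines the sign of that term from the optimality of the NE at each infoset, and obtains convergence when the step size is small. The second stage reduces every other step size to a small one by rescaling the trajectory. The average-iterate analysis of RM$^+$, in contrast, needs little more than Pythagoras' theorem. This suggests a question:
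\begin{center}
\emph{Does last-iterate convergence of CFR$^+$ in these games\\ have an equally elementary proof?}
\end{center}

We show that it does. RM$^+$ replaces its regret vector $\theta$ by $[\theta+m]^+$, where the increment $m$ is orthogonal to $\theta$. We observe that
\[
\|[\theta+m]^+-c\|^2\le\|\theta-c\|^2+\|m-c\|^2\qquad\text{for every vector } c .
\]
The case $c=0$ is the classical inequality. We take $c$ to be the increment at the NE. If $S_T$ is the sum of the squared distances from the first $T$ iterates to the NE, the inequality shows that the regret is $O(1+\sqrt{S_T})$. Regularization with weight $\mu$ forces the regret to be at least $\mu S_T$. Hence $S_T$ is bounded, and the iterates converge.

Section~\ref{sec:main} gives the proof, and Appendix~\ref{app:lemma} verifies the standard CFR identity that it uses. Appendix~\ref{app:zero}, which the proof does not need, extends the theorem to games without perturbation.

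\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\one$ is the all-ones vector. Vector inequalities and the positive part $[\cdot]^+$ are taken coordinatewise.

\paragraph{Extensive-form games (EFGs).}
We fix a finite zero-sum EFG with perfect recall and players $0$ and $1$. The letters $I,J$ range over the infosets of both players, and $A(I)$ is the set of actions at $I$. A \emph{sequence} is either a pair $(I,a)$ with $a\in A(I)$ or the empty sequence $\varnothing_i$ of player $i$. The parent $\rho_I$ of $I$ is the last sequence of its owner on the way to $I$. For a sequence $q$, let $C(q)=\{J:\rho_J=q\}$.

\paragraph{Behavioral and sequence-form strategies.}
A behavioral profile $\tau$ assigns to each $I$ a probability distribution $\tau(I)$ on $A(I)$. Its sequence form $x=(x_0,x_1)$ is defined by $x(\varnothing_i)=1$ and $x(I,a)=x(\rho_I)\tau(I,a)$. The expected loss of player $0$ is a bilinear form $x_0^{\top}\mathbf{A}x_1$ \citep{stengel}.

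\paragraph{Perturbed EFGs.}
The $\gamma$-perturbed game allows only profiles with $\tau(I,a)\ge\gamma$ for all $(I,a)$. For such profiles to exist we need $\alpha_I:=\gamma|A(I)|\le1$ for all $I$. Their sequence forms make up a polytope $\mathcal X^\gamma=\mathcal X_0^\gamma\times\mathcal X_1^\gamma$, given by $x(\varnothing_i)=1$, $\sum_a x(I,a)=x(\rho_I)$ and $x(I,a)\ge\gamma x(\rho_I)$. If $\gamma>0$, all coordinates are positive on $\mathcal X^\gamma$.

\paragraph{Counterfactual values.}
Let $\ell$ be a loss vector indexed by sequences. The counterfactual values $v(I)=(v(I,a))_{a\in A(I)}$ of a profile $\tau$ under $\ell$ are defined from the leaves upward by
\begin{equation}\label{eq:values}
v(I,a)=-\ell(I,a)+\sum_{J\in C(I,a)}\langle v(J),\tau(J)\rangle .
\end{equation}

\section{Problem Statement}

Given $\gamma>0$, $\mu>0$ and a reference profile $r=(r_0,r_1)$, the perturbed regularized EFG of \citet{meng} is
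\begin{equation}\label{eq:game}
\min_{x_0\in\mathcal X_0^\gamma}\ \max_{x_1\in\mathcal X_1^\gamma}\
x_0^{\top}\mathbf{A}x_1+\frac\mu2\|x_0-r_0\|^2-\frac\mu2\|x_1-r_1\|^2 .
\end{equation}
The objective is strictly convex in $x_0$ and strictly concave in $x_1$, so there is a unique NE $\hat x^*$. Let $\hat\sigma^*$ be a behavioral profile with sequence form $\hat x^*$. The two players' loss gradients form the vector
\[
F(x)=(\mathbf{A}x_1,\,-\mathbf{A}^{\top}x_0)+\mu(x-r).
\]
First-order optimality gives $\langle F(\hat x^*),x-\hat x^*\rangle\ge0$ on $\mathcal X^\gamma$, and the first summand of $F$ is a skew-symmetric linear map. Therefore
\begin{equation}\label{eq:monotone}
\langle F(x),x-\hat x^*\rangle\ge\langle F(x)-F(\hat x^*),x-\hat x^*\rangle=\mu\|x-\hat x^*\|^2
\qquad\text{for all }x\in\mathcal X^\gamma .
\end{equation}
Our task is to show that the iterates of CFR$^+$ tend to $\hat x^*$.

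\section{Last-Iterate Convergence of CFR$^+$ in Perturbed Regularized EFGs}\label{sec:main}

We study the update rule of \citet[equation (4)]{meng}, with its Euclidean proximal step written in closed form. At iteration $t$, simultaneously at all infosets,
\begin{equation}\label{eq:update}
\begin{aligned}
\sigma^t(I)&=\theta^t_I/\langle\theta^t_I,\one\rangle,
&\qquad \hat\sigma^t(I)&=(1-\alpha_I)\sigma^t(I)+\gamma\one,\\
m^t(I)&=v^t(I)-\langle v^t(I),\sigma^t(I)\rangle\one,
&\qquad \theta^{t+1}_I&=[\theta^t_I+\eta\, m^t(I)]^+ .
\end{aligned}
\end{equation}
The iterate $\hat x^t$ is the sequence form of $\hat\sigma^t$, and $v^t$ denotes the counterfactual values of $\hat\sigma^t$ under $F(\hat x^t)$. If $\theta_I^t=0$, then $\sigma^t(I)$ may be any distribution. In all cases $\theta^t_I$ is a multiple of $\sigma^t(I)$, so $\langle\theta^t_I,m^t(I)\rangle=0$.

\begin{theorem}[Theorem 4.1 of \citealp{meng}]\label{thm:main}
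Let $\gamma>0$ and $\mu>0$. For every step size $\eta>0$ and all initial regrets $\theta^1_I\ge0$, the iterates of \eqref{eq:update} satisfy $\sum_{t\ge1}\|\hat x^t-\hat x^*\|^2<\infty$. In particular, $\hat x^t$ converges to the NE of \eqref{eq:game}.
\end{theorem}

\paragraph{Proof sketch.}
We compare two bounds on the accumulated regrets. Lemma~\ref{lem:center} gives the upper bound. The lower bound comes from \eqref{eq:monotone}, through the usual CFR decomposition in Lemma~\ref{lem:cfr}.

\begin{lemma}\label{lem:center}
If $\langle\theta,m\rangle=0$, then $\|[\theta+m]^+-c\|^2\le\|\theta-c\|^2+\|m-c\|^2$ for every vector $c$.
\end{lemma}

\begin{proof}
For orthogonal vectors $a$ and $b$, the quantity
\[
\|a-c\|^2+\|b-c\|^2=\|a+b-c\|^2+\|c\|^2
\]
depends on $a$ and $b$ only through their sum. Put $z=\theta+m$. Both $(\theta,m)$ and $([z]^+,z-[z]^+)$ are orthogonal pairs with sum $z$. Hence
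\[
\|\theta-c\|^2+\|m-c\|^2=\|[z]^+-c\|^2+\|z-[z]^+-c\|^2\ge\|[z]^+-c\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Standard; proof in Appendix~\ref{app:lemma}]\label{lem:cfr}
Let $\tau,\tau'$ be behavioral profiles with sequence forms $x,x'$, and let $v$ be the counterfactual values of $\tau$ under a loss vector $\ell$. Then
\[
\langle\ell,x-x'\rangle=\sum_I x'(\rho_I)\,\langle v(I),\tau'(I)-\tau(I)\rangle .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S_T=\sum_{t=1}^T\|\hat x^t-\hat x^*\|^2$ and $w(I)=\hat x^*(\rho_I)\,(\hat\sigma^*(I)-\gamma\one)\ge0$. The entries of $w(I)$ sum to $\hat x^*(\rho_I)(1-\alpha_I)$, so
\[
\langle w(I),m^t(I)\rangle
=\hat x^*(\rho_I)\,\langle v^t(I),\hat\sigma^*(I)-\gamma\one-(1-\alpha_I)\sigma^t(I)\rangle
=\hat x^*(\rho_I)\,\langle v^t(I),\hat\sigma^*(I)-\hat\sigma^t(I)\rangle .
\]
If $\alpha_I=1$, then $w(I)=0$. Stack the blocks of all other infosets into single vectors $w$, $m^t$ and $\theta^t$. These satisfy $\theta^{t+1}=[\theta^t+\eta m^t]^+$ and $\langle\theta^t,m^t\rangle=0$.

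\emph{Lower bound.}
Sum the last display over $I$. Lemma~\ref{lem:cfr} and \eqref{eq:monotone} give
\[
\langle w,m^t\rangle=\langle F(\hat x^t),\hat x^t-\hat x^*\rangle\ge\mu\|\hat x^t-\hat x^*\|^2 .
\]
Since $\theta^{t+1}\ge\theta^t+\eta m^t$, $\theta^1\ge0$ and $w\ge0$, summing over $t$ yields
\begin{equation}\label{eq:lower}
\eta\mu S_T\le\langle w,\theta^{T+1}\rangle\le\|w\|\,\|\theta^{T+1}\| .
\end{equation}

\emph{Upper bound.}
By \eqref{eq:values} and \eqref{eq:update}, $m^t$ is a fixed polynomial function of $\hat x^t$ and of the quantities
\[
\hat\sigma^t(I,a)=\frac{\hat x^t(I,a)}{\hat x^t(\rho_I)},
\qquad
\sigma^t(I,a)=\frac{\hat\sigma^t(I,a)-\gamma}{1-\alpha_I}\quad(\alpha_I<1).
\]
Thus $m^t=M(\hat x^t)$ for a rational map $M$, whose denominators do not vanish on $\mathcal X^\gamma$ because $\gamma>0$. The derivative of $M$ is bounded on this compact convex set, so $M$ is Lipschitz there with some constant $L$. Apply Lemma~\ref{lem:center} to $\theta^t$ and $\eta m^t$ with $c=\eta M(\hat x^*)$, and sum over $t$:
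\begin{equation}\label{eq:upper}
\|\theta^{T+1}-c\|^2\le\|\theta^1-c\|^2+\sum_{t=1}^T\|\eta m^t-c\|^2\le\|\theta^1-c\|^2+\eta^2L^2S_T .
\end{equation}

Together, \eqref{eq:lower} and \eqref{eq:upper} give, for every $T$,
\[
\eta\mu S_T\le\|w\|\Bigl(\|c\|+\|\theta^1-c\|+\eta L\sqrt{S_T}\Bigr).
\]
Only $S_T$ depends on $T$ here, and $\eta\mu>0$. Hence $S_T$ is bounded.
\end{proof}

\paragraph{Discussions.}
Like the proof of \citet{meng}, this one uses strong monotonicity, the CFR decomposition, and the smoothness of the instantaneous regrets. The idea of comparing $m^t$ with its value at the NE is theirs, and their correction term corresponds to the cross term in $\|\theta^t-c\|^2$.

The difference is that Lemma~\ref{lem:center} bounds the regret vector by itself, for any center and without reference to the game. This removes three parts of their argument.
\begin{itemize}
\item The OMD inequality (their Lemma 4.2), and the weighted potential built from it, give way to one orthogonality identity applied to all infosets at once.
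\item Optimality of the NE at each infoset (their Lemma 4.4) is not used, because Lemma~\ref{lem:center} puts no sign condition on $c$.
\item There is no step-size threshold, and hence no rescaling stage. Their error term is linear in $S_T$, so its coefficient must be made small. Ours is of order $\sqrt{S_T}$, so its coefficient is irrelevant.
\end{itemize}
We also obtain $L$ by compactness instead of by explicit estimates (their Lemmas B.2--B.4), since the theorem does not involve its value.

The upper bound is the only place where $\gamma>0$ enters. Appendix~\ref{app:zero} obtains such a bound for $\gamma=0$ as well, a case that \citet{meng} cover only for normal-form games.

\section{Conclusions}

The classical potential inequality for RM$^+$ can be centered at any point. Centering it at the regret increment of the equilibrium proves last-iterate convergence of CFR$^+$ in perturbed regularized EFGs, for all step sizes and initializations at once. As in the original theorem, the result concerns simultaneous updates in a fixed regularized game.

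\appendix

\section{Related Work}

\paragraph{Regret bounds for RM and CFR algorithms.}
Lemma~\ref{lem:center} with $c=0$ is the argument of \citet{blackwell} and \citet{hart}, applied to RM$^+$ by \citet{tammelin15}. The identity in its proof is the British flag theorem of Euclidean geometry, for the rectangle with vertices $0,a,a+b,b$. Lemma~\ref{lem:cfr} is the decomposition behind CFR \citep{zinkevich,farina19}, in the form of Lemma 4.3 of \citet{meng}.

Summing Lemma~\ref{lem:center} over time bounds regret by deviations from a fixed vector, in the spirit of the bounds of \citet{hazan} for other algorithms. Closing such a bound by comparing a quantity with its own square root is a familiar device; see, for example, \citet{gaillard}. \citet{dewasurendra} give a self-bounding analysis of RM$^+$ for potential games and for optimization over products of simplices, with estimates in terms of temporal variation. We are not aware of an earlier statement of Lemma~\ref{lem:center} for general $c$, although we have seen only parts of that last paper.

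\paragraph{Last-iterate convergence of CFR algorithms.}
\citet{perolat} and \citet{liu} obtain last-iterate convergence through regularization, with learners other than RM$^+$. The closest work is \citet{meng}, to whom Theorem~\ref{thm:main} is due, including the summability of the squared distances. Their proof, the only earlier one we know, builds on the correspondence between RM$^+$ and OMD found by \citet{farina21}.

\paragraph{Last-iterate convergence of RM algorithms.}
\citet{cai} adapt the analysis of \citet{meng} to matrix games with a strict NE. They also give numerical evidence that RM$^+$ need not converge in general matrix games. Later work proves best-iterate or last-iterate convergence without regularization for predictive and extragradient modifications of RM$^+$ \citep{zhang,li,sullins,nguyen}. Those results concern update rules other than \eqref{eq:update}.

\section{Proof of Lemma~\ref{lem:cfr}}\label{app:lemma}

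\begin{proof}
Multiply \eqref{eq:values} by $x'(I,a)=x'(\rho_I)\tau'(I,a)$ and sum over all pairs $(I,a)$. This gives
\[
\sum_I x'(\rho_I)\langle v(I),\tau'(I)\rangle
=-\langle\ell,x'\rangle+\sum_J x'(\rho_J)\langle v(J),\tau(J)\rangle+\kappa ,
\]
where $\kappa=\sum_{i}\bigl(\ell(\varnothing_i)-\sum_{J\in C(\varnothing_i)}\langle v(J),\tau(J)\rangle\bigr)$ accounts for the empty sequences and does not depend on $\tau'$. Taking $\tau'=\tau$ shows that $\kappa=\langle\ell,x\rangle$, and the lemma follows.
\end{proof}

\section{Last-Iterate Convergence of CFR$^+$ without Perturbation}\label{app:zero}

For $\gamma=0$ we have $\hat\sigma^t=\sigma^t$, and \eqref{eq:update} is ordinary simultaneous CFR$^+$ on the regularized losses. In this appendix, the constants in $O(\cdot)$ do not depend on $t$ or $T$.

\begin{theorem}\label{thm:zero}
The conclusion of Theorem~\ref{thm:main} also holds for $\gamma=0$.
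\end{theorem}

The sequence form no longer determines play at unreached infosets, so $m^t$ need not be a function of $\hat x^t$. The next lemma replaces the Lipschitz bound.

\begin{lemma}\label{lem:track}
Fix an infoset with $n$ actions and omit it from the notation. Let $v^*\in\mathbb R^n$ be arbitrary, and put $u=\max_a v^*(a)$, $d_t=\|v^t-v^*\|$ and $D_T=\sum_{t=1}^Td_t^2$. Then
\[
\sum_{t=1}^T\bigl(\langle v^t,\sigma^t\rangle-u\bigr)^2=O(1+D_T).
\]
\end{lemma}

\begin{proof}
Let $B=\{a:v^*(a)=u\}$, and choose $\delta>0$ with $v^*(a)\le u-\delta$ for all $a\notin B$. Put $s_t=\sum_{a\notin B}\sigma^t(a)$ and $E_T=\sum_{t=1}^Ts_t^2$. Since
\[
|\langle v^t,\sigma^t\rangle-u|\le d_t+2\|v^*\|s_t ,
\]
it suffices to prove $E_T=O(1+D_T)$. The same estimate gives $\|m^t-(v^*-u\one)\|=O(d_t+s_t)$. Summing Lemma~\ref{lem:center} with $c=\eta(v^*-u\one)$ therefore yields
\begin{equation}\label{eq:local}
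\|\theta^{T+1}\|=O\bigl(\sqrt{1+D_T+E_T}\bigr).
\end{equation}

Let $p^t$ be $\sigma^t$ conditioned on $B$, or any distribution on $B$ if $s_t=1$. Then $\|p^t-\sigma^t\|_1=2s_t$, so
\[
\langle m^t,p^t\rangle=\langle v^t,p^t-\sigma^t\rangle\ge\delta s_t-2s_td_t .
\]
Let $\theta^t_B$ be $\theta^t$ with its entries outside $B$ set to zero. It is a nonnegative multiple of $p^t$, and $1/\sqrt n\le\|p^t\|\le1$. By Cauchy--Schwarz and $\theta^{t+1}\ge\theta^t+\eta m^t$,
\[
\|\theta^{t+1}_B\|-\|\theta^t_B\|
\ge\frac{\langle\theta^{t+1}-\theta^t,p^t\rangle}{\|p^t\|}
\ge\eta\bigl(\delta s_t-2\sqrt n\,s_td_t\bigr)
\ge\eta\Bigl(\frac\delta2s_t^2-\frac{2n}{\delta}d_t^2\Bigr).
\]
The last step uses $s_t\ge s_t^2$ and the AM--GM inequality. Summing over $t$ and applying \eqref{eq:local} gives $E_T=O\bigl(D_T+\sqrt{1+D_T+E_T}\bigr)$. Hence $E_T=O(1+D_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
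Define $S_T$ as before. Call a family $(y^t)_{t\ge1}$ of scalars or vectors \emph{controlled} if $\sum_{t=1}^T\|y^t-y^*\|^2=O(1+S_T)$ for some fixed $y^*$. A fixed affine function of finitely many controlled families is controlled. The family $\hat x^t$ is controlled by the definition of $S_T$, and hence so is $F(\hat x^t)$.

We show by induction from the leaves that every $v^t(I)$ is controlled. If this holds for all children $J$ of $I$, then each $\langle v^t(J),\sigma^t(J)\rangle$ is controlled by Lemma~\ref{lem:track}, so $v^t(I)$ is controlled by \eqref{eq:values}.

By Lemma~\ref{lem:track} and \eqref{eq:update}, $m^t$ is then controlled, say around $m^*$. Summing Lemma~\ref{lem:center} with $c=\eta m^*$ gives $\|\theta^{T+1}\|=O(\sqrt{1+S_T})$. The derivation of \eqref{eq:lower} did not use $\gamma>0$. Thus $S_T=O(\sqrt{1+S_T})$, and $S_T$ is bounded.
\end{proof}

\end{document}
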